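# Acceptance rate and jump size of MCMC with arbitrary matrix-splitting proposals, in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the expected acceptance rate and squared jump size of Metropolis–Hastings algorithms with AR(1) proposals. Norton and Fox found their high-dimensional limits for Gaussian targets, under a Lyapunov condition, when the splitting matrices are functions of the precision matrix.

For Gaussian targets we give exact formulae for every AR(1) proposal, dimension and direction. For non-Gaussian targets the same formulae hold with error at most $C\epsilon$. Here $C$ is an absolute constant and $\epsilon$ measures the variation of the Hessian of the log-density relative to the scale of the proposal. For the acceptance rate this order is optimal.

We deduce a necessary and sufficient condition for the normal limit of the log acceptance ratio, and find the best proposal target when steps are small.

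*Keywords:* Metropolis–Hastings algorithm, AR(1) process, matrix splitting, normal approximation.

## 1. Introduction

Let $\pi\propto e^{-U}$ be a probability density on $\mathbb R^d$ with $U\in C^2$. We study Metropolis–Hastings (MH) algorithms that, at the state $x$, propose
$$y=Gx+g+\nu,\qquad \nu\sim N(0,\Sigma).\tag{1.1}$$
The matrix $G$, the vector $g$ and the symmetric positive definite (s.p.d.) matrix $\Sigma$ are fixed but arbitrary. If $q$ is the proposal density, the move is accepted with probability
$$\alpha=1\wedge e^Z,\qquad Z=\log\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)}.$$
The chain is always in equilibrium, so $x\sim\pi$.

A matrix splitting $\mathcal A=M-N$, with $M^T+N$ s.p.d., and a vector $\beta$ define such a proposal through
$$G=M^{-1}N,\qquad g=M^{-1}\beta,\qquad \Sigma=M^{-1}(M^T+N)M^{-T}.\tag{1.2}$$
For s.p.d. $\mathcal A$ it preserves $N(\mathcal A^{-1}\beta,\mathcal A^{-1})$, called the proposal target. Gaussian Gibbs sweeps have this form. So do the Metropolis-adjusted Langevin algorithm (MALA) and Hybrid Monte Carlo (HMC) when $\pi$ is Gaussian [10].

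The main theorem of Norton and Fox [10, Thm. 3.4] gives a normal limit for $Z$, and hence the limit of $E\alpha$. From it they obtain the jump size along eigenvectors, up to a remainder that they bound [10, Thm. 4.2]. There are three restrictions.

1. The target is a Gaussian $N(A^{-1}b,A^{-1})$.
2. $M$ and $N$ are functions of $A$. In general this excludes Gauss–Seidel, over-relaxation and multigrid splittings.
3. The dimension tends to infinity and a Lyapunov condition holds.

We remove the second and third restrictions, and replace the first by a bound on the variation of $\nabla^2U$. The method is to condition on the midpoint of $x$ and $y$. For a Gaussian target, $Z$ is then exactly normal, whatever the proposal. For other targets it is close to normal, with an error that does not depend on $d$. No independence or sparsity is assumed, and the steps need not be small.

The closest later work is by Norton and Fox [11]. Their Theorem 5.5 treats certain changes of measure from a Gaussian, as in [3]. These may be non-smooth, which ours may not, but the second restriction remains and the jump size must tend to zero. The formula $E\alpha\approx2\Phi(-\sqrt{-EZ/2})$ goes back to Gupta et al. [9]. It has been proved in the limit for product targets and many proposals [2, 13, 15], recently in a general form by Dobson, Sanz-Serna and Zygalakis [7]. Calvo, Sanz-Alonso and Sanz-Serna [4] prove it for HMC on Gaussians and give an exact formula for $d=1$. For random-walk proposals, Sherlock and Roberts [14] find exact formulae on elliptical targets by conditioning on the increment. Yang, Roberts and Rosenthal [16] obtain an asymptotic mixture formula for random-walk proposals under sparsity and third-derivative conditions.

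Section 2 introduces the conditioning. Sections 3 and 4 treat the acceptance rate and the jump size, Section 5 gives examples, and Section 6 concludes.

We write $\varphi,\Phi$ for the standard normal density and distribution function, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L^p$ norm and $\mathcal W_2$ for the quadratic Wasserstein distance. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute, and $\epsilon_0\in(0,\frac14]$ is a sufficiently small absolute constant.

## 2. Given the midpoint, a proposal is a reflection

Put $u=(x+y)/2$ and $v=(y-x)/2$. Exchanging $x$ and $y$ fixes $u$ and sends $v$ to $-v$. Define
$$B=(I+G)^T\Sigma^{-1}(I+G),\quad D=(I+G)^T\Sigma^{-1}(I-G),\quad c=(I+G)^T\Sigma^{-1}g.$$
For (1.2) these equal $T(M+N)$, $T\mathcal A$ and $T\beta$, where $T=(M+N)^T(M^T+N)^{-1}$. For a symmetric splitting, meaning that $M$ and $N$ are symmetric, $T=I$.

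**Lemma 2.1.** *Given $u$, the density of $v$ is proportional to $e^{-W_u(v)}$, where*
$$W_u(v)=U(u-v)+\tfrac12v^TBv+v^T(Du-c).$$
*Moreover $Z=W_u(v)-W_u(-v)$.*

*Proof.* The change of variables is linear, and $y-Gx-g=(I+G)v+(I-G)u-g$. Hence $-\log(\pi(x)q(x,y))$ differs from $W_u(v)$ by a function of $u$ alone. ∎

Our standing assumption is that, for some s.p.d. matrix $H$ and some $0\le\epsilon\le\epsilon_0$,
$$(1-\epsilon)H\preceq\nabla^2U(x)+B\preceq(1+\epsilon)H\qquad\text{for all }x.\tag{H}$$
If $(1-\epsilon)A\preceq\nabla^2U\preceq(1+\epsilon)A$ for an s.p.d. $A$, then (H) holds for every proposal with $H=A+B$. In particular Gaussian targets have $\epsilon=0$. If only $\|\nabla^2U\|\le L$, we may take $H=B$ and $\epsilon=L\|B^{-1}\|$ whenever this is at most $\epsilon_0$. This covers small steps on targets that are not log-concave.

Finally, put $w=H^{1/2}v$ and
$$m=E[w\mid u],\qquad s=\big(-\tfrac12E[Z\mid u]\big)^{1/2},\qquad \bar m=Em,\qquad \bar s^2=Es^2=-\tfrac12EZ.$$
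The square root is real because $-E[Z\mid u]$ is a relative entropy. When $\pi$ has a mean, $\bar m=\frac12H^{1/2}(g-(I-G)Ex)$.

## 3. Expected acceptance rate for an arbitrary matrix splitting

We begin with Gaussian targets, where no approximation is needed.

**Theorem 3.1.** *Let $\pi=N(A^{-1}b,A^{-1})$ and $H=A+B$. For every proposal (1.1), $s=|m|$ and $Z\mid u\sim N(-2s^2,4s^2)$. Also $m\sim N(\bar m,\Gamma)$, where*
$$\Gamma=H^{-1/2}(A-D)S(A-D)^TH^{-1/2},\qquad S=\tfrac14\big((I+G)A^{-1}(I+G)^T+\Sigma\big).$$
*Consequently $\bar s^2=|\bar m|^2+\operatorname{tr}\Gamma$,*
$$E\alpha=E[2\Phi(-s)]=\frac2\pi\int_0^{\pi/2}\frac{\exp\big(-\frac12\bar m^T(\Gamma+I\sin^2t)^{-1}\bar m\big)}{\det(I+\Gamma/\sin^2t)^{1/2}}\,dt,\tag{3.1}$$
*and*
$$2\Phi(-\bar s)\le E\alpha\le1-\tfrac2\pi\arctan\bar s.$$
*The lower bound is attained when $\Gamma=0$, and the upper bound when $\bar m=0$ and $\Gamma$ has rank one.*

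*Proof.* By Lemma 2.1, $w\mid u\sim N(m,I)$ with $m=H^{-1/2}((A-D)u-b+c)$, and $Z=-2m^Tw$. This gives the conditional law of $Z$, and direct integration gives $E[\alpha\mid u]=2\Phi(-|m|)$. The law of $m$ follows because $u$ is Gaussian with covariance $S$.

For (3.1), take expectations in Craig's formula [6],
$$2\Phi(-s)=\frac2\pi\int_0^{\pi/2}e^{-s^2/(2\sin^2t)}\,dt.$$
Jensen's inequality under this integral gives the lower bound.

For the upper bound, diagonalise $\Gamma$, with eigenvalues $\gamma_i$, and put $\tau=\sin^2t$. Since $e^{-a}\le(1+a)^{-1}$, the integrand in (3.1) is at most
$$\prod_i\big(1+(\gamma_i+\bar m_i^2)/\tau\big)^{-1/2}\le(1+\bar s^2/\tau)^{-1/2}.$$
The right side integrates to $\frac\pi2-\arctan\bar s$. In the stated cases the respective inequalities are equalities. ∎

For other targets we use two standard facts [1, Chs. 4–5]. If $\nabla^2V\succeq\frac12I$, then under the law proportional to $e^{-V}$,
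$$\operatorname{Var}f\le2E|\nabla f|^2,\qquad \|f-Ef\|_p\le C\sqrt p\,\operatorname{Lip}(f)\quad(p\ge2).\tag{3.2}$$

The next lemma, proved in the Appendix, is a second-order Poincaré inequality in the spirit of Chatterjee [5]. Its bounds contain no moment of $|\nabla F|$. This matters because such moments can grow with $d$ while $\operatorname{Var}F$ stays bounded. The proof replaces a stochastic integrand by a deterministic one, an idea used by Eldan, Mikulincer and Zhai [8].

**Lemma 3.2.** *Let $V,F\in C^2$ satisfy $\|\nabla^2V-I\|\le\epsilon\le\epsilon_0$ and $\|\nabla^2F\|\le\epsilon$. Let $w\sim\rho\propto e^{-V}$, let $z$ be a unit vector, and put $X=F(w)-EF(w)$, $r=\|X\|_2$ and $Y=z^T(w-Ew)$.*

*(a) The pair $(X,Y)$ can be coupled with a centred Gaussian vector $(\tilde X,\tilde Y)$, with variances $r^2$ and $1$, so that*
$$\|X-\tilde X\|_2\le C\epsilon(1+r),\qquad\|Y-\tilde Y\|_2\le C\epsilon.$$

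*(b) For $|h|\le2$,*
$$\big|\log Ee^{hX}-\tfrac12h^2r^2\big|\le C\chi(r),\qquad\chi(r):=\epsilon(r^2+r+\epsilon).$$

To apply it, fix $u$ and set
$$V(w)=W_u(H^{-1/2}w),\qquad F(w)=\tfrac12\big(V(-w)-V(w)\big)=-\tfrac12Z.$$
For $|t|\le1$ let
$$\rho_t\propto\exp\big(-\tfrac{1+t}2V(w)-\tfrac{1-t}2V(-w)\big),$$
and write $E_t$ for its expectation. Under (H), Lemma 3.2 applies to $F$ and every $\rho_t$. The measure $\rho_1$ is the law of $w$ given $u$, $\rho_{-t}$ is the reflection of $\rho_t$, and $\rho_t\propto e^{tF}\rho_0$. Put $r_t^2=\operatorname{Var}_tF$ and $\ell=\log E_0e^F$. Since $F$ is odd, $E_0F=0$ and $\ell=\log E_0e^{-F}\ge0$. We also have
$$\alpha\,d\rho_1=e^{-\ell-|F|}\,d\rho_0.\tag{3.3}$$

**Lemma 3.3.** *Assume (H).*

*(a) Each of $r_0$, $r_1$ and $\sqrt{2\ell}$ equals $s+O(\epsilon(1+s))$.*

*(b) For Lipschitz $f$, $|E_{\pm1}f-E_0f|\le\sqrt2\,s\operatorname{Lip}(f)$. In particular $|m|\le\sqrt2\,s$.*

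*(c) For unit vectors $z$, $z^Tm=E_0[Fz^Tw]+O(\epsilon(1+s)^2)$.*

*Proof.* (a) We have $E_1F=s^2$, $E_1e^{-2F}=1$ and $E_1e^{-F}=e^{-\ell}$. Apply Lemma 3.2(b) under $\rho_1$ with $h=-2$ and $h=-1$, and under $\rho_0$ with $h=1$. This gives
$$s^2=r_1^2+O(\chi(r_1)),\qquad s^2-\ell=\tfrac12r_1^2+O(\chi(r_1)),\qquad \ell=\tfrac12r_0^2+O(\chi(r_0)).$$
For $a,r\ge0$, the bound $|a^2-r^2|\le C\chi(r)$ implies $|a-r|=O(\epsilon(1+r))$. Indeed, divide by $a+r$ if $r\ge\epsilon$, and otherwise use $|a-r|^2\le|a^2-r^2|$. Thus $s$ and $\sqrt{2\ell}$ are within $C\epsilon(1+r_1)$ of $r_1$, and $\sqrt{2\ell}$ is within $C\epsilon(1+r_0)$ of $r_0$. For small $\epsilon_0$ this proves (a).

(b) Since $\frac d{dt}E_tf=\operatorname{Cov}_t(F,f)$, we have $s^2=\int_0^1r_t^2\,dt$. By (3.2),
$$|E_1f-E_0f|\le\sqrt2\operatorname{Lip}(f)\int_0^1r_t\,dt\le\sqrt2\,s\operatorname{Lip}(f).$$
Reflection gives the case of $E_{-1}$.

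(c) Take logarithms in $E_1e^{z^Tw}=E_0e^{F+z^Tw}/E_0e^F$ and apply Lemma 3.2(b) to all three terms:
$$z^Tm+\tfrac12\operatorname{Var}_1(z^Tw)=E_0[Fz^Tw]+\tfrac12\operatorname{Var}_0(z^Tw)+O(\epsilon(1+s)^2).$$
Both variances are $1+O(\epsilon)$ by Lemma 3.2(a). ∎

We can now prove our main theorem. Its second estimate is a relative one, so it also applies when acceptance is exponentially unlikely.

**Theorem 3.4.** *Assume (H). In every dimension, and for every $u$,*
$$\mathcal W_2\big(\operatorname{Law}(Z\mid u),\,N(-2s^2,4s^2)\big)\le C\epsilon(1+s),\tag{3.4}$$
$$\left|\log\frac{E[\alpha\mid u]}{2\Phi(-s)}\right|\le C\epsilon(1+s)^2.\tag{3.5}$$
*Hence*
$$\big|E\alpha-E[2\Phi(-s)]\big|\le C\epsilon\,Ee^{-s^2/4}\le C\epsilon.\tag{3.6}$$

*Proof.* If $s=0$ then $F\equiv0$ and there is nothing to prove, so let $s>0$. By Lemma 3.3(a), under either $\rho_0$ or $\rho_1$ we may rescale the variable $\tilde X$ of Lemma 3.2(a) to have variance $s^2$. The coupling error remains $O(\epsilon(1+s))$. Under $\rho_1$ this proves (3.4).

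Now use the coupling under $\rho_0$, and put $\delta=E|F-\tilde X|\le C\epsilon(1+s)$. The usual bound on Mills' ratio gives
$$a:=Ee^{-|\tilde X|}=2e^{s^2/2}\Phi(-s)\ge\frac{\sqrt{2/\pi}}{1+s}.$$
Clearly $E_0e^{-|F|}\le a+\delta$. Jensen's inequality under the probability weight $e^{-|\tilde X|}/a$ gives
$$E_0e^{-|F|}\ge E\big[e^{-|\tilde X|}e^{-|F-\tilde X|}\big]\ge ae^{-\delta/a}.$$
Therefore $|\log(E_0e^{-|F|}/a)|\le\delta/a\le C\epsilon(1+s)^2$. Also $\ell=\frac12s^2+O(\epsilon(1+s)^2)$ by Lemma 3.3(a), so (3.3) yields (3.5).

Finally, $2\Phi(-s)\le e^{-s^2/2}$, and for small $\epsilon_0$,
$$\epsilon(1+s)^2\exp\big(-\tfrac12s^2+C\epsilon(1+s)^2\big)=O(\epsilon e^{-s^2/4}).\tag{3.7}$$
Thus (3.5) implies (3.6). ∎

So $Z$ is close to a mixture of normal laws. The spread of the mixture is measured by $\Delta=\|s-\bar s\|_2$. When $\bar s<\infty$,
$$\Delta^2=2\bar s(\bar s-Es)\le2\operatorname{Var}s.\tag{3.8}$$
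The following bound is proved in the Appendix.

**Lemma 3.5.** *Assume (H), and suppose that $\pi$ satisfies the Poincaré inequality $\operatorname{Var}_\pi f\le E_\pi[\nabla f^TK\nabla f]$ for an s.p.d. matrix $K$. Put*
$$S=\tfrac14\big((I+G)K(I+G)^T+\Sigma\big),\qquad\eta=\sup_x\big\|H^{-1/2}(\nabla^2U(x)-D)S^{1/2}\big\|.$$
*Then $\bar s<\infty$, $\Delta\le C(\epsilon+\eta)$, and $\|z^T(m-\bar m)\|_2\le C\eta$ for unit vectors $z$. In particular*
$$|E\alpha-2\Phi(-\bar s)|\le C(\epsilon+\eta).$$

The next result says exactly when a single normal law appears in the limit.

**Corollary 3.6.** *Assume (H) and $0<\bar s<\infty$. Then*
$$\frac{\varphi(\bar s)}{\bar s}\Delta^2-C\epsilon\le E\alpha-2\Phi(-\bar s)\le\Big(\frac14+\frac{\varphi(\bar s)}{\bar s}\Big)\Delta^2+C\epsilon.\tag{3.9}$$
*Along any sequence of targets and proposals with $\epsilon\to0$ and $EZ\to\mu\in(-\infty,0)$, the following are equivalent.*

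1. *$Z$ converges in distribution to a normal law with mean $\mu$.*
2. *$E\alpha\to2\Phi(-\sqrt{-\mu/2})$.*
3. *$\Delta\to0$.*

*The limit law then has variance $-2\mu$. For Gaussian targets the conditions are also equivalent to $\|\Gamma\|\to0$.*

*Proof.* The function $f(t)=2\Phi(-t)+\varphi(\bar s)t^2/\bar s$ has $f'(\bar s)=0$, and $f''(t)-2\varphi(\bar s)/\bar s=2t\varphi(t)\in[0,\frac12]$ for $t\ge0$. Since $Es^2=\bar s^2$, Taylor's theorem and (3.6) give (3.9). Hence 2 implies 3. By (3.4), 3 implies 1.

Suppose $Z$ converges to $N(\mu,\sigma^2)$. Exchanging $x$ and $y$ shows that $Ee^Z=1$ and $E[e^Z;Z>t]=P(Z<-t)$. So $e^Z$ is uniformly integrable and $\mu+\sigma^2/2=0$. Integrating $1\wedge e^Z$ against the limit law gives 2.

For Gaussian targets, (3.8) and the Gaussian Poincaré inequality give $\Delta^2\le2\|\Gamma\|$. Conversely, $m$ is Gaussian and $\bar s$ is bounded, so each moment of $s$ is bounded along the sequence. Thus $\Delta\to0$ forces $\operatorname{Var}(s^2)\to0$, while
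$$\operatorname{Var}(s^2)=2\operatorname{tr}\Gamma^2+4\bar m^T\Gamma\bar m\ge2\|\Gamma\|^2.\qquad∎$$

In the setting of [10, Thm. 3.4], $Z$ is a sum of independent terms $Z_i=-2m_iw_i$, and $\gamma_i\le\frac14\operatorname{Var}Z_i$. With a finite limiting variance, the Lyapunov condition forces $\max_i\operatorname{Var}Z_i\to0$, and hence $\|\Gamma\|\to0$. That condition is not necessary. It fails when $\mathcal A=A$ and the means differ along a single eigenvector, although $Z$ is then exactly normal.

## 4. Expected squared jump size for an arbitrary matrix splitting

Let $x'$ be the state that follows $x$. The matrix
$$J=E[(x'-x)(x'-x)^T]=4H^{-1/2}E[\alpha ww^T]H^{-1/2}$$
gives the expected squared jump size in all directions at once. Define
$$\psi(s)=2\varphi(s)-2s\Phi(-s),\qquad\Psi(m,s)=2\Phi(-s)I-\frac{\psi(s)}s\,mm^T,$$
with $\Psi(0,0)=I$. Then $0\le\psi\le2\varphi$, and for $\xi\sim N(0,1)$,
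$$e^{-s^2/2}E[\xi^2e^{-s|\xi|}]=2\int_0^\infty t^2\varphi(t+s)\,dt=2\Phi(-s)-s\psi(s).\tag{4.1}$$

**Theorem 4.1.** *Under (H),*
$$\big\|\tfrac14H^{1/2}JH^{1/2}-E\Psi(m,s)\big\|\le C\epsilon\,Ee^{-s^2/4}.\tag{4.2}$$
*In particular, in the setting of Theorem 3.1, $J=4H^{-1/2}E[\Psi(m,|m|)]H^{-1/2}$ exactly. Under the hypotheses of Lemma 3.5,*
$$\big\|\tfrac14H^{1/2}JH^{1/2}-\Psi(\bar m,\bar s)\big\|\le C(\epsilon+\eta).\tag{4.3}$$

*Proof.* Fix $u$ and a unit vector $z$, and let $Y=z^Tw$. For (4.2) it suffices to show that
$$E[\alpha Y^2\mid u]=z^T\Psi(m,s)z+O(\epsilon e^{-s^2/4}).$$
If $s=0$ this says $E_0Y^2=1+O(\epsilon)$, which follows from Lemma 3.2(a).

Let $s>0$. Take the coupling $(\tilde X,\tilde Y)$ under $\rho_0$, with $\tilde X$ rescaled to variance $s^2$. By the Cauchy–Schwarz inequality,
$$\big|E_0[e^{-|F|}Y^2]-E[e^{-|\tilde X|}\tilde Y^2]\big|\le\|Y^2-\tilde Y^2\|_1+\sqrt3\,\|F-\tilde X\|_2\le C\epsilon(1+s).$$
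Put $\lambda=E\tilde X\tilde Y$, so that $|\lambda|\le s$. Write $\tilde X=s\xi$ and $\tilde Y=(\lambda/s)\xi+(1-\lambda^2/s^2)^{1/2}\xi'$, with $\xi,\xi'$ independent standard normals. Then (4.1) gives
$$e^{-s^2/2}E[e^{-|\tilde X|}\tilde Y^2]=2\Phi(-s)-\psi(s)\lambda^2/s.$$
The coupling gives $\lambda=E_0[FY]+O(\epsilon(1+s))$. By Lemma 3.3(b) and (c),
$$|\lambda^2-(z^Tm)^2|/s\le3|\lambda-z^Tm|\le C\epsilon(1+s)^2.$$
Now combine these estimates with (3.3), $\ell=\frac12s^2+O(\epsilon(1+s)^2)$ and $\psi\le2\varphi$. The total error is at most a multiple of the left side of (3.7), which proves (4.2).

For (4.3), note that $\psi'(s)=-2\Phi(-s)$. Hence the function $(\lambda,s)\mapsto2\Phi(-s)-\psi(s)\lambda^2/s$ has bounded gradient on the convex cone $|\lambda|\le\sqrt2s$. Both $(z^Tm,s)$ and $(z^T\bar m,\bar s)$ lie in this cone, so Lemma 3.5 finishes the proof. ∎

By (4.1), $0\le s\psi(s)\le2\Phi(-s)$. Every AR(1) proposal for a Gaussian target therefore satisfies
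$$J\preceq4E[\alpha]H^{-1},\qquad \operatorname{tr}(HJ)\ge4(d-1)E\alpha.$$
Thus $J$ falls short of $4E[\alpha]H^{-1}$ by at most the contribution of one direction.

## 5. Examples

### 5.1. Langevin and Hamiltonian proposals for Gaussian targets

If $G$ and $\Sigma$ are functions of $A$, then $S=\frac14\Sigma A^{-1}H$, and so
$$\Gamma=\tfrac14\Sigma A^{-1}(A-\mathcal A)^2.$$
MALA has $\Sigma=hI$, $\mathcal A=A-\frac h4A^2$ and $\bar m=0$. If $\lambda_i^2$ are the eigenvalues of $A$, then for all $h$ and $d$,
$$E\alpha=E\Big[2\Phi\Big(-\tfrac18h^{3/2}\big(\textstyle\sum_i\lambda_i^6\xi_i^2\big)^{1/2}\Big)\Big],\qquad\xi\sim N(0,I).$$
The scaling in [10] is $\lambda_i\asymp i^\kappa$ and $h\asymp d^{-1/3-2\kappa}$, for which $\bar s\asymp1$ and $\|\Gamma\|\asymp1/d$. By (3.9), $E\alpha$ exceeds $2\Phi(-\bar s)$ by at most a multiple of $1/d$.

For HMC with unit mass and $n$ leap-frog steps of size $h$, suppose $t_i=h^2\lambda_i^2<4$ and put $\theta_i=\arccos(1-t_i/2)$. Provided $\sin(n\theta_i)\ne0$, the splitting in [10] gives
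$$\bar m=0,\qquad \gamma_i=\frac{t_i^2\sin^2(n\theta_i)}{16(4-t_i)}.$$
Theorems 3.1 and 4.1 then give exact answers for any spectrum. For $d=1$, (3.1) reduces to the arctangent formula of [4].

### 5.2. Large steps for weakly non-Gaussian targets

Suppose $(1-\epsilon)\mathcal A\preceq\nabla^2U\preceq(1+\epsilon)\mathcal A$ with $\mathcal A$ s.p.d. and $\epsilon\le\epsilon_0$. Take any symmetric splitting of $\mathcal A$, for example a forward and backward Gibbs sweep, with or without over-relaxation.

Then (H) holds with $H=2M\succeq\mathcal A$, and the Poincaré inequality holds with $K=(1-\epsilon)^{-1}\mathcal A^{-1}$. The average of two vectors with covariance $\mathcal A^{-1}$ has covariance at most $\mathcal A^{-1}$. Hence $S\preceq K$ and $\eta\le2\epsilon$. If $\beta=\mathcal AEx$, Lemma 3.5 and (4.3) give
$$E\alpha=2\Phi(-\bar s)+O(\epsilon),\qquad\big\|\tfrac12M^{1/2}JM^{1/2}-2\Phi(-\bar s)I\big\|=O(\epsilon),$$
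uniformly in the dimension and the splitting.

An example of this kind shows that the order of (3.6) is optimal. Take $d=1$, $U(x)=\frac12x^2+t\cos x$, $G=g=0$ and $\Sigma=1$. Then $H=2$, $\epsilon=t/2$ and $Z=2t\sin u\sin v$. Let $\xi\sim N(0,\frac12)$. Expanding the density of Lemma 2.1 as $t\downarrow0$ gives $s^2=t^2\sin^2u\,E\sin^2\xi+O(t^3)$, uniformly in $u$. At $t=0$, $u$ and $v$ are independent copies of $\xi$. Hence
$$E[2\Phi(-s)]-E\alpha=t\,E|\sin\xi|\Big(E|\sin\xi|-\sqrt{\tfrac2\pi E\sin^2\xi}\Big)+o(t).$$
The bracket is positive, because
$$E|\sin\xi|=\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{e^{-k^2}}{4k^2-1}>0.47,\qquad\sqrt{\tfrac2\pi E\sin^2\xi}=\sqrt{\frac{1-e^{-1}}\pi}<0.45.$$

### 5.3. Small steps for strongly non-Gaussian targets

Norton and Fox [10] ask how the proposal target and the splitting should be chosen. We can answer this for fixed proposals with small steps. Let $\bar x$ and $\mathcal C$ be the mean and covariance of $\pi$, and put
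$$\mathcal I=E_\pi\nabla^2U-\mathcal C^{-1}.$$
This is the gap in the Cramér–Rao inequality, and it vanishes only for Gaussians. Also put
$$R=\mathcal I+(\mathcal C^{-1}-D)\mathcal C(\mathcal C^{-1}-D)^T+(c-D\bar x)(c-D\bar x)^T,\qquad\theta=\tfrac12\sqrt{\operatorname{tr}(\Sigma R)}.$$
Let $\theta_*\approx1.19$ be the maximiser of $8\theta^2\Phi(-\theta)$ over $\theta\ge0$, and let $j_*\approx1.33$ be the maximum. The proof of the next theorem is in the Appendix.

**Theorem 5.1.** *Let $d\to\infty$ and $\|\Sigma\|\to0$. Suppose that, for a fixed $L$,*
$$\|\nabla^2U\|\le L,\qquad\mathcal I\succeq L^{-1}I,\qquad\|\Sigma^{-1}(I-G)\|\le L,$$
*and that $\pi$ satisfies the Poincaré inequality with $K=LI$. Then*
$$E\alpha=2\Phi(-\theta)+o(1),\qquad\operatorname{tr}(\mathcal IJ)=2\Phi(-\theta)\operatorname{tr}(\Sigma\mathcal I)+o(1)\le j_*+o(1).$$
*Moreover $\operatorname{tr}(\mathcal IJ)\to j_*$ if and only if $\theta\to\theta_*$ and $\operatorname{tr}(\Sigma(R-\mathcal I))\to0$. This occurs for $\mathcal A=\mathcal C^{-1}$, $\beta=\mathcal A\bar x$, and any s.p.d. $M$ with $\|M^{-1}\|\to0$ and $\operatorname{tr}(M^{-1}\mathcal I)\to2\theta_*^2$.*

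It is therefore optimal for the proposal target to match the mean and covariance of $\pi$. Within this class the splitting only distributes a bounded total jump among the directions, and non-symmetric splittings gain nothing. The optimal acceptance rate is $2\Phi(-\theta_*)\approx0.234$, the random-walk value of [13].

## 6. Concluding remarks

Conditioning on the midpoint replaces simultaneous diagonalisation in the analysis of AR(1) proposals. One scalar $s$ then governs acceptance, and $s$ together with one vector $m$ governs the jump size in all directions. The description is exact for Gaussian targets and has a dimension-free error otherwise.

Our results concern one step in equilibrium and require a global bound on the Hessian. They do not address burn-in. The estimates (3.4) and (3.5) use only the bound $\|\nabla^2V-I\|\le\epsilon$ at the given midpoint, so they hold for any MH algorithm with that property. We have not verified it for proposals in which $G$, $g$ and $\Sigma$ depend on the state.

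## Appendix A. Proofs

The hypotheses persist when $\epsilon$ is increased, so we may assume $\epsilon>0$ and obtain $\epsilon=0$ as a limit.

### A.1. Proof of Lemma 3.2

*A martingale representation.* Let $(w_t)_{t\in\mathbb R}$ be the stationary solution of
$$dw_t=-\nabla V(w_t)\,dt+\sqrt2\,d\omega_t,$$
where $\omega$ is a Brownian motion. Let $P_t$ be its semigroup and take $w=w_0$. The Jacobian $\Xi_{\tau,t}$ of the flow from time $\tau$ to time $t$ satisfies
$$\partial_\tau\Xi_{\tau,t}=\Xi_{\tau,t}\nabla^2V(w_\tau),\qquad\|\Xi_{\tau,t}\|\le e^{-(t-\tau)/2}.$$
For $t\ge0$ define the vector fields
$$k_t=\sqrt2\,\nabla P_tF=\sqrt2\,E[\Xi_{0,t}^T\nabla F(w_t)\mid w_0=\cdot\,],\qquad k_t^0=\sqrt2\,e^{-t}P_t\nabla F.$$
The Clark–Ocone formula [12] gives $F(w_0)-P_\tau F(w_{-\tau})=\int_{-\tau}^0k_{-t}(w_t)^Td\omega_t$. By (3.2), $P_\tau F\to EF$ in $L^2(\rho)$ as $\tau\to\infty$. Hence
$$X=\int_{-\infty}^0k_{-t}(w_t)^T\,d\omega_t.\tag{A.1}$$

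For $p\ge2$ write $[k]_p=(\int_0^\infty\|k_t\|_{L^p(\rho)}^2\,dt)^{1/2}$. This is finite by the bound on $\Xi$, and $[k]_2=r$ by Itô's isometry. Integrating $\partial_\tau(e^{-\tau}\Xi_{\tau,t})$ over $[0,t]$ and using the Markov property, we get
$$k_t^0-k_t=\int_0^te^{-\tau}P_\tau\big((\nabla^2V-I)k_{t-\tau}\big)\,d\tau.$$
Since $P_\tau$ contracts $L^p(\rho)$, Young's convolution inequality gives
$$[k-k^0]_p\le\epsilon[k]_p.\tag{A.2}$$

The flow is a contraction, so $k_t^0$ is $\sqrt2e^{-t}\epsilon$-Lipschitz. Applying (3.2) to $|k^0_t|$ and using (A.2) twice,
$$(1-\epsilon)[k]_p\le[k^0]_p\le[k^0]_2+C\epsilon\sqrt p\le(1+\epsilon)r+C\epsilon\sqrt p.$$
For a 1-Lipschitz $f:\mathbb R^d\to\mathbb R$, let $\overline{f(k)}$ denote the deterministic function $t\mapsto\int f(k_t)\,d\rho$. Applying (3.2) to $f(k_t^0)$ gives
$$\big[f(k)-\overline{f(k)}\big]_p\le2[k-k^0]_p+C\epsilon\sqrt p\le C\epsilon(r+\sqrt p).\tag{A.3}$$

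*Part (a).* Let $\Pi=I-zz^T$ and write $k=(z^Tk)z+|\Pi k|\,n$, where $n$ is a measurable unit field orthogonal to $z$. If $d=1$, omit the second term. By Lévy's characterisation, $d\omega^1=z^Td\omega$ and $d\omega^2=n_{-t}(w_t)^Td\omega$ are the increments of independent Brownian motions. By (A.1),
$$X=\int z^Tk\,d\omega^1+\int|\Pi k|\,d\omega^2.$$
Replace these two integrands by their expectations and call the result $X'$. Put $\tilde Y=\int_{-\infty}^0\sqrt2e^t\,d\omega_t^1$. The integrands are now deterministic, so $(X',\tilde Y)$ is a centred Gaussian vector, and $\operatorname{Var}\tilde Y=1$.

By (A.3), $\|X-X'\|_2\le C\epsilon(1+r)$. Applying (A.1) and (A.2) to the function $z^Tw$ gives $\|Y-\tilde Y\|_2\le\epsilon\|Y\|_2\le\sqrt2\epsilon$. Finally, rescale $X'$ to variance $r^2$ to obtain $\tilde X$, taking $\tilde X=r\tilde Y$ if $X'=0$. This adds an error $|r-\|X'\|_2|\le\|X-X'\|_2$.

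*Part (b).* Let $Q=\int_{-\infty}^0|k_{-t}(w_t)|^2dt$ be the quadratic variation in (A.1), and let $r'=[\,\overline{|k|}\,]_2$. Minkowski's inequality and (A.3) give $\|\sqrt Q-r'\|_p\le C\epsilon(r+\sqrt p)$. Since $\|\sqrt Q\|_2=r$, the case $p=2$ also bounds $|r-r'|$. So for an absolute $C_1$,
$$\|\sqrt Q-r\|_p\le C_1\epsilon(r+\sqrt p)\qquad(p\ge2).$$

Put $\zeta=\big(|\sqrt Q-r|/(eC_1\epsilon)-r\big)_+$. Markov's inequality gives $P(\zeta>\sqrt p)\le e^{-p}$ for $p\ge2$. Consequently $Ee^{\zeta^2/2}\le C$, and $\log Ee^{t\zeta}\le C(t+t^2)$ for $t\ge0$. By the definition of $\zeta$,
$$|Q-r^2|\le C_2\epsilon(r^2+r\zeta+\epsilon\zeta^2)$$
for an absolute $C_2$. Let $a=1/(4C_2\epsilon)$, which is at least $2$ for small $\epsilon_0$. By the Cauchy–Schwarz and Jensen inequalities,
$$\Theta:=\frac1a\log Ee^{4a|Q-r^2|}\le\frac1a\Big(r^2+\tfrac12\log Ee^{2r\zeta}+\tfrac12\log Ee^{2\epsilon\zeta^2}\Big)\le C\chi(r).$$
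In particular $Ee^{8Q}<\infty$. Novikov's criterion then gives $Ee^{tX-t^2Q/2}=1$ for $|t|\le4$.

Let $\lambda=a/(a-1)\in(1,2]$ and $|h|\le2$. Hölder's inequality with exponents $\lambda$ and $a$, together with the case $t=\lambda h$, gives
$$\log Ee^{hX}\le\frac1a\log Ee^{a\lambda h^2Q/2}\le\tfrac12\lambda h^2r^2+\Theta.$$
With $t=h/\lambda$ it gives
$$1\le(Ee^{hX})^{1/\lambda}\big(Ee^{-ah^2Q/(2\lambda^2)}\big)^{1/a},$$
so $\log Ee^{hX}\ge h^2r^2/(2\lambda)-2\Theta$. Since $\lambda-1=O(\epsilon)$, part (b) follows. ∎

### A.2. Proof of Lemma 3.5

We have $u=\frac12((I+G)x+g+\nu)$ with $x$ and $\nu$ independent. By tensorisation, $\operatorname{Var}f(u)\le E|S^{1/2}\nabla f(u)|^2$.

Let $\partial$ denote differentiation in $u$ along $S^{1/2}z'$, for a unit vector $z'$, and put $k(w)=\partial V(w)$. By Lemma 2.1,
$$\nabla k(w)=H^{-1/2}\big(D-\nabla^2U(u-v)\big)S^{1/2}z',$$
so $k$ is $\eta$-Lipschitz. Under (H), $U$ has bounded Hessian and $\rho_1$ has Gaussian tails, so we may differentiate $s^2=E_1F$ and $m=E_1w$ under the integral:
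$$\partial(s^2)=\tfrac12(E_{-1}k-E_1k)-\operatorname{Cov}_1(F,k),\qquad\partial(z^Tm)=-\operatorname{Cov}_1(z^Tw,k).$$
By (3.2) and Lemma 3.3,
$$|\partial(s^2)|\le\sqrt2\,\eta(s+r_1)\le C\eta(s+\epsilon),\qquad|\partial(z^Tm)|\le2\eta.$$
Thus $\sqrt{s^2+\epsilon^2}$ and $z^Tm$ are Lipschitz in $u$. By the Poincaré inequality they are square integrable, with variances at most $C\eta^2$. The first differs from $s$ by at most $\epsilon$, so (3.8) bounds $\Delta$. The last claim follows from (3.6), since $\Phi$ is Lipschitz. ∎

### A.3. Proof of Theorem 5.1

Here constants may depend on $L$. Put $\delta=\|\Sigma\|$ and $P=\Sigma^{-1}(I-G)$. Then
$$D=(2I-P^T\Sigma)P,\qquad B-4\Sigma^{-1}=P^T\Sigma P-2P-2P^T$$
are bounded. So (H) holds with $H=4\Sigma^{-1}$ and $\epsilon=O(\delta)$. Also $\eta=O(\sqrt\delta)$, and Lemma 3.5 gives $\bar s<\infty$ and $\Delta=O(\sqrt\delta)$.

Let $f(x)=\nabla U(x)-Dx+c$. Integration by parts shows that $\nabla U(x)-\mathcal C^{-1}(x-\bar x)$ is orthogonal in $L^2(\pi)$ to all affine functions and has covariance $\mathcal I$. Hence $E[f(x)f(x)^T]=R$ and $\|H^{-1/2}f(x)\|_2=\theta$. We also have $\mathcal I\preceq LI$ and $\mathcal C^{-1}\preceq LI$.

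We first compare $\bar s$ with $\theta$. By Lemma 2.1,
$$\nabla F(w)=H^{-1/2}\big(\tfrac12\nabla U(u+v)+\tfrac12\nabla U(u-v)-Du+c\big).$$
So both $\nabla F(w)$ and $H^{-1/2}f(x)$ are within $C\sqrt\delta\,|v|$ of $n:=H^{-1/2}f(u)$. Under $\rho_1$, apply (3.2) to $F-n^Tw$ and Lemma 3.2(a) to $n^Tw$. This gives
$$\big|r_1-|n|\big|\le C\delta|n|+C\sqrt\delta\,E[|v|^2\mid u]^{1/2}.$$
Next, $\operatorname{Cov}(w\mid u)\preceq2I$, $|m|^2\le2s^2$ and $\operatorname{tr}\Sigma\le4L\theta^2$ together imply $E|v|^2\le C(\theta^2+\bar s^2)$. Taking $L^2$ norms over $u$ and using Lemma 3.3(a), we get $|\bar s-\theta|\le C\sqrt\delta(1+\theta+\bar s)$. For small $\delta$ this gives
$$|\bar s-\theta|\le C\sqrt\delta\,(1+\theta).\tag{A.4}$$

The matrix $\Sigma^{1/2}\mathcal I\Sigma^{1/2}$ has norm at most $L\delta$ and trace at most $4\theta^2$, and $\psi(s)|m|^2/s$ is bounded. Therefore (4.2) gives
$$\operatorname{tr}(\mathcal IJ)=E[2\Phi(-s)]\operatorname{tr}(\Sigma\mathcal I)+O\big(\delta+\delta\theta^2Ee^{-s^2/4}\big).$$
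By passing to subsequences, we may assume that $\theta$ is bounded or that $\theta\to\infty$. In the first case $\|s-\theta\|_2\to0$, and both asymptotic formulae follow. In the second, $\bar s/\theta\to1$ by (A.4), and Chebyshev's inequality gives
$$\bar s^2Ee^{-s^2/4}\le\bar s^2e^{-\bar s^2/16}+4\Delta^2\to0.$$
Both sides of each formula then tend to zero.

The upper bound and the equality condition follow from
$$\operatorname{tr}(\Sigma\mathcal I)=4\theta^2-\operatorname{tr}(\Sigma(R-\mathcal I)),\qquad R\succeq\mathcal I.$$
Here we use that $\theta^2\Phi(-\theta)$ is strictly log-concave and vanishes at $0$ and $\infty$.

For the stated splitting, $R=\mathcal I$ and $\Sigma=2M^{-1}-M^{-1}\mathcal AM^{-1}$. Also $P=(2I-\mathcal AM^{-1})^{-1}\mathcal A$ has norm at most $L$ for large $d$. So the hypotheses hold, and $\theta^2=\frac12\operatorname{tr}(M^{-1}\mathcal I)(1+o(1))\to\theta_*^2$. ∎

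## References

[1] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[2] A. Beskos, N. Pillai, G. Roberts, J. M. Sanz-Serna and A. Stuart. Optimal tuning of the hybrid Monte Carlo algorithm. *Bernoulli* 19 (2013).

[3] A. Beskos, G. Roberts and A. Stuart. Optimal scalings for local Metropolis–Hastings chains on nonproduct targets in high dimensions. *Ann. Appl. Probab.* 19 (2009).

[4] M. P. Calvo, D. Sanz-Alonso and J. M. Sanz-Serna. HMC: reducing the number of rejections by not using leapfrog and some results on the acceptance rate. *J. Comput. Phys.* 437 (2021).

[5] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143 (2009).

[6] J. W. Craig. A new, simple and exact result for calculating the probability of error for two-dimensional signal constellations. *Proc. IEEE MILCOM* (1991).

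[7] P. Dobson, J. M. Sanz-Serna and K. C. Zygalakis. Optimal scaling of MCMC algorithms: the Hamiltonian approach. arXiv:2607.00586 (2026).

[8] R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48 (2020).

[9] S. Gupta, A. Irbäck, F. Karsch and B. Petersson. The acceptance probability in the hybrid Monte Carlo method. *Phys. Lett. B* 242 (1990).

[10] R. A. Norton and C. Fox. Efficiency and computability of MCMC with Langevin, Hamiltonian, and other matrix-splitting proposals. arXiv:1501.03150 (2015).

[11] R. A. Norton and C. Fox. Tuning of MCMC with Langevin, Hamiltonian, and other stochastic autoregressive proposals. arXiv:1610.00781 (2016).

[12] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

[13] G. O. Roberts, A. Gelman and W. R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* 7 (1997).

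[14] C. Sherlock and G. Roberts. Optimal scaling of the random walk Metropolis on elliptically symmetric unimodal targets. *Bernoulli* 15 (2009).

[15] J. Vogrinc and W. S. Kendall. Counterexamples for optimal scaling of Metropolis–Hastings chains with rough target densities. *Ann. Appl. Probab.* 31 (2021).

[16] J. Yang, G. O. Roberts and J. S. Rosenthal. Optimal scaling of random-walk Metropolis algorithms on general target distributions. *Stochastic Process. Appl.* 130 (2020).
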